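# Distal Interference: Elementary Proofs of the Size and Approximation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Distal interference occurs when training a model at one input changes its output at distant inputs. Van Deventer and Bosman (2024) showed that a uniformly trainable model needs exponentially many parameters to avoid it. This study proves their theorem by expanding one sum of squares, without linear independence, bases or dimension. The resulting bound of $\lceil 1/\delta\rceil^{n}$ parameters is exact for every input dimension $n$ and distance threshold $\delta$. The original argument is already short, so the gain is in prerequisites and precision, and only slightly in length. A larger simplification is obtained for their second theorem, the universal approximation property of antisymmetric exponentials. Six lemmas and the Stone–Weierstrass theorem are replaced by one weighted average and one product identity.

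## 1. Introduction

A continual learner meets its tasks one after another and has to retain the earlier ones. Gradient descent makes this difficult, since an update at one input also changes the output elsewhere. To first order, the change is proportional to the inner product of the parameter gradients at the two inputs. Weaver et al. (1998) used this inner product to measure interference, and it is now familiar as the neural tangent kernel (Jacot et al., 2018).

Van Deventer and Bosman (2024) asked how large a model must be if its gradients never vanish and are orthogonal at distant inputs. Their main theorem gives an exponential lower bound on its **size**. The proof takes a grid of well-separated inputs and applies two results of linear algebra: non-zero orthogonal vectors are independent, and $\mathbb{R}^{p}$ contains at most $p$ independent vectors. I know of no other published proof.

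This study keeps their grid and replaces both results with the fact that a sum of squares is non-negative (Section 3). The device is borrowed from frame theory, where it is a standard route to the first bound of Welch (1974); see Datta et al. (2009) and Fickus et al. (2017). The proof is simpler in that it invokes no theorem, and the same calculation covers approximately orthogonal gradients. A reader who takes the linear algebra for granted will find the two proofs similar in difficulty.

The other theorem of Van Deventer and Bosman (2024) concerns **expressiveness**. It states that antisymmetric exponentials, on which their ABEL-Spline architecture is built, approximate every continuous function. Their proof checks the hypotheses of the Stone–Weierstrass theorem in six lemmas. The closest shorter argument is also theirs (Van Deventer and Bosman, 2022). It rewrites polynomials on the positive orthant as exponentials, and still needs Stone–Weierstrass for the density of polynomials.

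Section 4 and Appendix A keep their idea of turning products into exponentials, but apply it to hat functions, so that no approximation theorem is needed. Approximation by partitions of unity is classical (Dieudonné, 1937), and product partitions are common in the analysis of neural networks (for example, Yarotsky, 2017).

## 2. Preliminaries

A model is a real function $f(\theta,x)$ of an input $x\in[0,1]^{n}$ and parameters $\theta\in\Theta\subseteq\mathbb{R}^{p}$, where $\Theta$ is non-empty. It is differentiable in $\theta$, with gradient written $\nabla_{\theta}f(x)$. No regularity in $x$ is assumed. All definitions in this study follow Van Deventer and Bosman (2024).

**Definition 1 (max-distal orthogonal model).** A model is *max-distal orthogonal* with threshold $\delta>0$ if, for all parameters and all inputs $x,v$,
$$
\max_{i}|x_{i}-v_{i}|>\delta\implies\nabla_{\theta}f(x)\cdot\nabla_{\theta}f(v)=0 .
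$$

**Definition 2 (uniform trainability).** A model is *uniformly trainable* if $\nabla_{\theta}f(x)\neq0$ for all parameters and all inputs.

**Remark 3.** For fixed $\theta$, a uniformly trainable model has a unit gradient
$$
e(x)=\frac{\nabla_{\theta}f(x)}{\lVert\nabla_{\theta}f(x)\rVert_{2}}
$$
at every input. Its components are written $e_{1}(x),\dots,e_{p}(x)$.

## 3. Limits of Max-Distal Orthogonal Models

The main theorem is stated with an explicit parameter count. Below, $I_{ij}$ equals $1$ if $i=j$ and $0$ otherwise.

**Theorem 4.** *Let $\delta>0$ and $z=\lceil1/\delta\rceil$. Every uniformly trainable model on $[0,1]^{n}$ that is max-distal orthogonal with threshold $\delta$ has $p\geq z^{n}$ parameters.*

**Proof.** Fix $\theta$. Since $(z-1)\delta<1$, there is a step $r>\delta$ for which the grid $U=\{0,r,\dots,(z-1)r\}^{n}$ lies in $[0,1]^{n}$. For $u,v\in U$, the product $e(u)\cdot e(v)$ is $1$ if $u=v$ and $0$ otherwise. Expanding the square and summing over $i,j$ gives
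$$
\begin{aligned}
0&\leq\sum_{i,j=1}^{p}\Big(I_{ij}-\sum_{u\in U}e_{i}(u)e_{j}(u)\Big)^{2}\\
&=p-2\sum_{u\in U}e(u)\cdot e(u)+\sum_{u,v\in U}\big(e(u)\cdot e(v)\big)^{2}\\
&=p-2z^{n}+z^{n}.
\end{aligned}
\tag{1}
$$
Thus, $p\geq z^{n}$. ∎

The remaining statements of this section are not needed for Theorem 4. The first confirms that it has full strength, using the lookup table of Van Deventer and Bosman (2024).

**Proposition 5 (sharpness).** *For every $n$ and $\delta$, some model attains the bound in Theorem 4.*

**Proof.** Divide $[0,1]$ into $z$ disjoint intervals of length $1/z$, and hence $[0,1]^{n}$ into $z^{n}$ cells. Give each cell one parameter, and let $f(\theta,x)$ be the parameter of the cell containing $x$. The gradient is the coordinate vector of that cell, so it is non-zero. Inputs that differ by more than $\delta\geq1/z$ in some coordinate lie in different cells, so their gradients are orthogonal. ∎

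**Remark 6.** The original theorem gives the order of growth $z^{n}$, for a partition number $z\geq1/\delta$. Theorem 4 gives exactly $z^{n}$ for the least such integer. By Proposition 5, no larger bound is true.

Exact orthogonality is a strong demand on a practical model. Changing one coefficient in Equation (1) shows what remains when it is relaxed.

**Proposition 7 (approximate orthogonality).** *Let $z=\lceil1/\delta\rceil$. Suppose that, at some $\theta$, a uniformly trainable model satisfies $|e(x)\cdot e(v)|\leq\varepsilon$ whenever $\max_{i}|x_{i}-v_{i}|>\delta$. Then*
$$
p\geq\frac{1}{z^{-n}+\varepsilon^{2}} .
$$

**Proof.** Use the same grid, and put $N=z^{n}$. Replacing $I_{ij}$ by $(N/p)I_{ij}$ in the sum of squares gives
$$
0\leq\frac{N^{2}}{p}-\frac{2N^{2}}{p}+\sum_{u,v\in U}\big(e(u)\cdot e(v)\big)^{2}\leq-\frac{N^{2}}{p}+N+N^{2}\varepsilon^{2}.
$$
Divide by $N^{2}$ and rearrange. ∎

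**Remark 8.** The first inequality in this proof is the first Welch bound for the unit gradients on the grid.

## 4. Expressiveness of Min-Distal Orthogonal Models

Replacing the maximum in Definition 1 by a minimum gives the weaker property of min-distal orthogonality. ABEL-Splines were designed to have this property while remaining universal approximators. This section treats the approximation claim.

### 4.1 Antisymmetric Exponentials

**Definition 9 (antisymmetric exponential).** An *antisymmetric exponential* is a function
$$
\psi(x)=\sum_{k=1}^{M}\Big(\exp\sum_{j=1}^{n}g_{k,j}(x_{j})-\exp\sum_{j=1}^{n}h_{k,j}(x_{j})\Big),
$$
where $M$ is finite and the interior functions $g_{k,j},h_{k,j}:\mathbb{R}\to\mathbb{R}$ are continuous.

**Theorem 10.** *Let $X\subset\mathbb{R}^{n}$ be non-empty and compact, let $y:X\to\mathbb{R}$ be continuous, and let $\varepsilon>0$. Some antisymmetric exponential $\psi$ satisfies $|y-\psi|\leq\varepsilon$ on $X$.*

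The proof, in Appendix A, shows that a lookup table smoothed with hat functions is already an antisymmetric exponential.

### 4.2 ABEL-Splines

The cubic B-spline $S$ vanishes outside $[0,4)$. For $0\leq s<1$ it is given by
$$
\begin{aligned}
6S(s)&=s^{3}, & 6S(s+1)&=1+3s+3s^{2}(1-s),\\
6S(s+3)&=(1-s)^{3}, & 6S(s+2)&=1+3(1-s)+3(1-s)^{2}s .
\end{aligned}
\tag{2}
$$

**Definition 11 (ABEL-Spline).** For a positive integer $z$, a *$z$-density B-spline* is a function $t\mapsto\sum_{i=1}^{4z+3}\theta_{i}S(4zt+4-i)$ on $[0,1]$. An *ABEL-Spline* with partition number $z$ is a function
$$
A(x)=F(x)+\sum_{k=1}^{\mathcal K}\frac{1}{k^{2}}\big(\exp G_{k}(x)-\exp H_{k}(x)\big),
$$
where each of $F,G_{k},H_{k}$ is a sum of $n$ such splines, one in each coordinate.

**Corollary 12.** *Every continuous function on $[0,1]^{n}$ is a uniform limit of ABEL-Splines.*

The passage from continuous interior functions to splines is given in Appendix B.

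**Remark 13.** The construction may use exponentially many terms in $n$. Like the original theorem, it makes no claim about efficiency.

## 5. Conclusions

A uniformly trainable, max-distal orthogonal model on the unit cube needs $\lceil1/\delta\rceil^{n}$ parameters, because its surplus over that number is a sum of squares. Lookup tables have no surplus and are therefore optimal. Smoothed lookup tables also prove the universality of antisymmetric exponentials, with uniform continuity as the only analytic input. Neither proof depends on a cited result.

## Appendix A. Approximation by Antisymmetric Exponentials

**Proof of Theorem 10.** By uniform continuity, choose $m>0$ such that $|y(x)-y(v)|\leq\varepsilon$ for all $x,v\in X$ with $\lVert x-v\rVert_{\infty}<2/m$.

The integer translates of the hat function $\Lambda(t)=\max(0,1-|t|)$ sum to $1$. Hence the non-negative weights
$$
w_{a}(x)=\prod_{j=1}^{n}\Lambda(mx_{j}-a_{j}),\qquad a\in\mathbb{Z}^{n},
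$$
also sum to $1$. Since $X$ is bounded, only finitely many of them are non-zero somewhere on $X$. For each of these, pick $v_{a}\in X$ with $w_{a}(v_{a})>0$, and set $\psi=\sum_{a}y(v_{a})w_{a}$.

If $w_{a}(x)>0$, then $x$ and $v_{a}$ are both less than $1/m$ from $a/m$ in the maximum norm. Therefore, for every $x\in X$,
$$
|y(x)-\psi(x)|\leq\sum_{a}w_{a}(x)\,|y(x)-y(v_{a})|\leq\varepsilon .
$$

Each term of $\psi$ is a product $\prod_{j}\varphi_{j}(x_{j})$ of continuous functions, with $y(v_{a})$ absorbed into $\varphi_{1}$. The functions $s_{j}=\operatorname{arsinh}(\varphi_{j}/2)$ are continuous on $\mathbb{R}$ and satisfy $\varphi_{j}=\exp(s_{j})-\exp(-s_{j})$. Multiplying out gives
$$
\prod_{j=1}^{n}\varphi_{j}(x_{j})=\sum_{\sigma\in\{-1,1\}^{n}}\sigma_{1}\cdots\sigma_{n}\,\exp\sum_{j=1}^{n}\sigma_{j}s_{j}(x_{j}).
$$
Reversing $\sigma_{1}$ pairs the positive terms with the negative terms. Thus, $\psi$ is an antisymmetric exponential. ∎

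## Appendix B. Approximation by ABEL-Splines

**Proof of Corollary 12.** By Theorem 10, it suffices to approximate an antisymmetric exponential $\psi$. After adding $2\log k$ to $g_{k,1}$ and $h_{k,1}$, it can be written as
$$
\psi(x)=\sum_{k=1}^{M}\frac{1}{k^{2}}\Big(\exp\sum_{j=1}^{n}g_{k,j}(x_{j})-\exp\sum_{j=1}^{n}h_{k,j}(x_{j})\Big).
$$
Replace each interior function $g$ by the $z$-density B-spline
$$
g^{(z)}(t)=\sum_{i=1}^{4z+3}g\Big(\frac{i}{4z}\Big)S(4zt+4-i).
$$
The result is an ABEL-Spline $A_{z}$ with $F=0$ and $\mathcal K=M$.

The four polynomials in Equation (2) are non-negative on $[0,1)$ and sum to $6$. So the weights $S(4zt+4-i)$, for $i\in\mathbb{Z}$, are non-negative and sum to $1$. A weight vanishes unless $t<i/(4z)<t+1/z$, and for $t\in[0,1]$ this forces $1\leq i\leq4z+3$. Consequently,
$$
|g^{(z)}(t)-g(t)|\leq\max_{0\leq s\leq1/z}|g(t+s)-g(t)| .
$$
Since $g$ is uniformly continuous on $[0,2]$, it follows that $g^{(z)}\to g$ uniformly on $[0,1]$ as $z\to\infty$. There are finitely many interior functions, and $\exp$ is uniformly continuous on bounded intervals. Thus, $A_{z}\to\psi$ uniformly on $[0,1]^{n}$. ∎
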